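# Three Overlapping Fuzzy Sets per Input Make Multi-Input Takagi–Sugeno Systems Universal Approximators for a Generic Continuous AND

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ying bounded the number of fuzzy sets that a Takagi–Sugeno system needs for a given accuracy, and his bound holds for every fuzzy AND. We ask how far this number can fall when the AND is well chosen. For a Baire-generic continuous t-norm and any number $r\ge2$ of inputs, we prove that three Gaussian sets per input approximate every continuous function on the cube arbitrarily well. The three sets overlap everywhere, and their centers and widths, like the rule consequents, are unrestricted. The proof rests on a $3^r$-term form of Kolmogorov's superposition theorem with three inner functions per variable, a number that is optimal for exact representation. For freely shaped sets confined to Ying's subintervals, three per input suffice with a fixed discontinuous t-norm, and linear consequents are then indispensable. For the standard t-norm families, no fixed number of sets suffices. Confined sets with a continuous t-norm remain an open case.**

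## I. Introduction

A Takagi–Sugeno (TS) fuzzy system [1] blends linear functions of its inputs, with weights obtained by applying a fuzzy AND to membership values. Placing $N$ fuzzy sets on each of $r$ inputs produces $N^r$ rules. In control and modeling alike, one therefore wants to know how large $N$ has to be.

Ying [2] proved that these systems are universal approximators and gave a sufficient $N$ for bivariate functions. His bound is unusual in that it holds for all membership shapes, all t-norms and all defuzzifier exponents at once. Sharper sufficient conditions followed [3], as did necessary conditions for typical configurations [4]. These bounds grow with the accuracy or with the complexity of the function. Moser [5] and Tikk [6] showed that the controllers they studied are nowhere dense once the number of rules is bounded. Moser concluded that universality comes from the number of rules and not from the other design choices.

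The closest positive results start from Kolmogorov's superposition theorem [7]. Yam, Nguyen and Kreinovich [8] realized it by a two-stage rule base with specially shaped fuzzy sets, and later systems are also built in stages [9], [10]. Maiorov and Pinkus [11] used it to construct an activation function for which neural networks of fixed size are universal. None of these is a single TS system. Moreover, Kolmogorov's formula places $2r+1$ functions on each input, so its direct use cannot give an $N$ independent of $r$.

In this paper we ask the question opposite to Ying's: how many fuzzy sets are needed under the *most favorable* AND? For $r\ge2$ the answer is at most three, whatever the function, the accuracy and the number of inputs.

- With Gaussian sets of unrestricted centers and widths, this holds for a generic continuous t-norm, and for t-norms that equal the product except where the product is small (Theorem 2).
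- With sets confined to Ying's subintervals, it holds for a discontinuous t-norm (Theorem 3).
- With the t-norms in everyday use, no fixed number suffices (Theorem 4).

The main new tool is a superposition theorem with three inner functions per variable (Theorem 1).

## II. Configuration of the TS Fuzzy Systems

Throughout, $r\ge2$, $I=[-1,1]$, $Q=I^r$, and $\|\cdot\|$ is the supremum norm. Input $x_i$ carries fuzzy sets $A_{i,1},\dots,A_{i,N}$ with continuous membership functions $\mu_{i,j}:I\to[0,1]$. For each $m\in\{1,\dots,N\}^r$ there is a rule

IF $x_1$ is $A_{1,m_1}$ AND $\cdots$ AND $x_r$ is $A_{r,m_r}$ THEN the output is $L_m(x)$,

where $L_m$ is a polynomial of degree at most one. The AND is a t-norm $T$, that is, a commutative, associative, nondecreasing operation on $[0,1]$ with neutral element 1. Rule $m$ fires with strength
$$w_m(x)=T\big(\mu_{1,m_1}(x_1),\dots,\mu_{r,m_r}(x_r)\big).$$
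As in [2], the output is
$$F(x)=\frac{\sum_m w_m(x)^\alpha L_m(x)}{\sum_m w_m(x)^\alpha}. \tag{1}$$
We take $0<\alpha<\infty$ and require the denominator to be positive on $Q$. A class of systems is *universal* if, for every $f\in C(Q)$ and $\varepsilon>0$, it contains a system with $\|F-f\|<\varepsilon$.

We consider two kinds of fuzzy sets.

- *Gaussian* sets have the form $\exp(-(x-c)^2/\sigma^2)$, with any $c\in\mathbb R$ and $\sigma>0$.
- *Localized* sets follow the partition in [2]. Here $N=2n+1$, and for $k=-n,\dots,n$ one set vanishes outside $[(k-1)/n,(k+1)/n]$. For $n=1$, one set lives on $[-1,0]$, one lives on $[0,1]$, and the middle one is unrestricted.

A t-norm is *strict* if $T(a,b)=\psi(\psi^{-1}(a)+\psi^{-1}(b))$ for $a,b>0$, where the *inverse generator* $\psi$ is a decreasing homeomorphism of $[0,\infty)$ onto $(0,1]$. Let $\mathcal T$ be the space of continuous t-norms with the uniform metric. It is complete, because the t-norm axioms pass to uniform limits of continuous operations. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal T$.

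We use three published results.

**(K)** (Kolmogorov [7].) There are continuous nondecreasing functions $h_{q,i}$ on $I$ such that every $f\in C(Q)$ equals $\sum_{q=1}^{2r+1}\theta_q\circ H_q$ for some continuous $\theta_q$, where $H_q(x)=\sum_i h_{q,i}(x_i)$.

**(S)** (Sternfeld [12].) Let $p_1,\dots,p_K\in C(I^2)$. If every $f\in C(I^2)$ equals $\sum_q\theta_q\circ p_q$ for some continuous $\theta_q$, then $K\ge5$.

**(D)** ([13]; see also [14, Ch. 8].) The strict t-norms are dense in $\mathcal T$.

## III. TS Fuzzy Systems with Three Fuzzy Sets per Input as Universal Approximators

The main proof has two steps. We first represent an arbitrary continuous function by a superposition indexed by the $3^r$ rules. We then build that superposition into a t-norm. Afterwards we turn to localized sets and to the standard t-norms.

### A. A superposition indexed by the rules

Put $d_1=(0,1,1)$, $d_2=(1,0,1)$ and $d_3=(1,1,0)$. Let $\mathcal A$ be the set of curves
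$$U=(u_1,u_2,u_3)=\tau_1d_1+\tau_2d_2+\tau_3d_3$$
with each $\tau_l$ continuous and nondecreasing on $I$. Since the $d_l$ form a basis, $\mathcal A$ is closed in $C(I,\mathbb R^3)$ and hence complete. Its curves have nondecreasing components. It is closed under addition and contains $(h,h,h)$ for every continuous nondecreasing $h$.

Call $\theta:\mathbb R\to\mathbb R$ *antiperiodic* if $\theta(s+1)=-\theta(s)$. The next lemma says that, after a small perturbation, three functions can act at a fine scale like any one prescribed nondecreasing function.

*Lemma 1:* Let $U\in\mathcal A$, let $h$ be continuous and nondecreasing on $I$, and let $\delta>0$. For every sufficiently small $\Lambda>0$ there is $V=(v_1,v_2,v_3)\in\mathcal A$ with $\max_j\|v_j-u_j\|<\delta$ such that
$$\sum_{j=1}^3\theta\Big(\frac{v_j(x)}{\Lambda}+t\Big)=\theta\big(h(x)+t\big) \tag{2}$$
for all antiperiodic $\theta$, all $x\in I$ and all $t\in\mathbb R$.

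*Proof:* Let $\Sigma$ consist of the points $y\in\mathbb R^3$ for which one coordinate is an even integer and the other two differ by an odd integer. The terms belonging to the latter two coordinates cancel, so
$$\sum_j\theta(y_j+t)=\theta(t)\qquad(y\in\Sigma). \tag{3}$$

Call an integer point of parity (even, even, odd) a *base point*. Let $e_1,e_2,e_3$ be positive even integers. Starting at a base point, make the four straight moves
$$e_2d_2,\qquad d_1,\qquad e_3d_3,\qquad (e_1-1)d_1. \tag{4}$$
The first and fourth moves end at base points. The second and third end at points of parity (even, odd, even). During each move the resting coordinate is even and the two moving coordinates keep an odd difference. The path therefore stays in $\Sigma$, and its displacement is $\sum_l e_ld_l$.

Divide $I$ into $P$ intervals on each of which every $u_j$ increases by at most $\delta/2$. Choose a base point $Y(-1)$ within 1 of $U(-1)/\Lambda$ in each coordinate. On each interval in turn, let $Y$ run through (4), with $e_l$ the least even integer strictly greater than the increment of $\tau_l/\Lambda$ there. This defines a curve $Y=(y_1,y_2,y_3)\in\mathcal A$ with values in $\Sigma$.

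Each interval adds at most 4 to $|y_j-u_j/\Lambda|$. Hence $|\Lambda y_j-u_j|\le\Lambda(1+4P)$ at the division points. Both functions are nondecreasing, so
$$\|\Lambda y_j-u_j\|\le\delta/2+\Lambda(1+4P).$$
Set $v_j=\Lambda(y_j+h)$. Then $V\in\mathcal A$, it is within $\delta$ of $U$ for small $\Lambda$, and (3) gives (2). ■

For a family $U=(u_{i,j})$ of three functions per variable, write
$$S_U\varphi(x)=\sum_{m\in\{1,2,3\}^r}\varphi\big(u_{1,m_1}(x_1)+\dots+u_{r,m_r}(x_r)\big).$$

*Theorem 1 (Three Inner Functions per Variable):* Let $r\ge2$.

(a) There are $3r$ continuous, strictly increasing functions $u_{i,j}$ on $I$ such that every $f\in C(Q)$ equals $S_U\varphi$ for some continuous $\varphi$.

(b) No choice of two continuous functions per variable has this property, even if each of the $2^r$ terms may have its own continuous outer function.

*Proof:* (a) We use the Baire category method that Hedberg [15] and Kahane [16] applied to Kolmogorov's theorem.

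After increasing affine changes in (K), each $H_q$ takes values in $[0,1/2]$. By the open mapping theorem, there is a constant $C$ such that the $\theta_q\in C[0,1/2]$ can always be chosen with $\sum_q\|\theta_q\|\le C\|f\|$. Extend $\theta_q$ linearly over $[1/2,1]$ so that $\theta_q(1)=-\theta_q(0)$, and then antiperiodically to $\mathbb R$. The extension is uniformly continuous and has the same norm.

Fix $f$ with $\|f\|=1$, together with its functions $\theta_q$. Let $\mathcal G_q(f)$ be the set of $U\in\mathcal A^r$ such that, for some $\Lambda>0$,
$$\big\|S_U[\theta_q(\cdot/\Lambda)]-\theta_q\circ H_q\big\|<\frac1{4(2r+1)}.$$
This set is open, since $\theta_q$ is uniformly continuous.

It is also dense. Given $U$, apply Lemma 1 to its $i$th curve with $h=h_{q,i}$, using one small $\Lambda$ for all $i$, and call the resulting family $V$. The shift $t$ in (2) is arbitrary, so we can sum over $m_1$, then over $m_2$, and so on. This gives exactly
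$$S_V[\theta_q(\cdot/\Lambda)]=\theta_q\circ H_q. \tag{5}$$

If $U$ belongs to all $2r+1$ sets $\mathcal G_q(f)$, with scales $\Lambda_q$, then $\varphi=\sum_q\theta_q(\cdot/\Lambda_q)$ satisfies $\|\varphi\|\le C$ and $\|S_U\varphi-f\|<1/4$.

For rational $a<b$ in $I$, the condition $u_{i,j}(a)<u_{i,j}(b)$ is also open. It is dense because we may add a small positive multiple of $(x,x,x)$. By Baire's theorem, some $U$ satisfies all these conditions and lies in $\mathcal G_q(f)$ for all $q$ and all $f$ in a countable dense subset of the unit sphere of $C(Q)$.

The components of this $U$ are strictly increasing. By approximation and scaling, every $f\in C(Q)$ admits a bounded continuous $\varphi$ with
$$\|\varphi\|\le C\|f\|,\qquad \|f-S_U\varphi\|\le\tfrac12\|f\|.$$
Apply this repeatedly to the remainder. The resulting outer functions form a uniformly convergent series, and its sum represents $f$.

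(b) Fix $x_3,\dots,x_r$. Terms with the same pair $(m_1,m_2)$ merge into one continuous function of $u_{1,m_1}(x_1)+u_{2,m_2}(x_2)$. Every continuous function on $I^2$ would then be a sum of four such terms, contrary to (S). ■

### B. Building the superposition into the AND

A strict t-norm has only one function $\psi$, which must supply both the inner and the outer functions. It must also be decreasing, whereas $\varphi$ oscillates. We give the inner and outer functions separate intervals, and we add a steep linear term that the consequents cancel. The idea of storing countably many problems in one univariate function is taken from [11].

A *task* is a triple $(r,f,k)$, where $r\ge2$, $f$ is a polynomial in $r$ variables with rational coefficients, and $k$ is a positive integer. A continuous t-norm *solves* the task if there are three Gaussian sets per input and numbers $\rho_m$ such that

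- every $w_m$ is positive on $Q$, and
- the consequents $L_m=\rho_m/\alpha$ give $\|F-f\|<1/k$ for all $\alpha\in[1/k,k]$.

An *initial segment* is the restriction of an inverse generator to an interval $[0,s_0]$ with $s_0>0$.

*Lemma 2:* Let a task and an initial segment $\psi$ on $[0,s_0]$ be given. Then $\psi$ extends to an initial segment on some $[0,s_1]$, with $s_1>s_0+1$ and $\psi(s_1)<\psi(s_0)/2$, such that every strict t-norm whose inverse generator begins with this extension solves the task. If the given segment is $C^\infty$ with negative derivative, the extension can be chosen so as well.

*Proof:* Represent $f$ by Theorem 1. Replace each $u_{i,j}$ by a Bernstein polynomial of high degree, which has positive derivative on $I$, and approximate $\varphi$ by a polynomial. We obtain
$$\|S_U\varphi-f\|<\frac1{2k}.$$
After a common increasing affine change of the $u_{i,j}$, absorbed into $\varphi$, we may assume $0\le u_{i,j}\le1/r$. Put
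$$R=s_0+4^{r+1},\qquad b_{i,j}=R+j4^i,\qquad v_{i,j}=b_{i,j}+u_{i,j},$$
$$b_m=\sum_i b_{i,m_i},\qquad p_m(x)=\sum_i v_{i,m_i}(x_i),\qquad s_1=1+\max_m b_m.$$
The intervals $E_{i,j}=v_{i,j}(I)$ are disjoint and lie in $(s_0,2R)$. By uniqueness of base-4 expansions, the intervals $[b_m,b_m+1]$ are also disjoint. They lie in $W=[2R,s_1]$, and $p_m$ takes values in $[b_m,b_m+1]$.

Let $(\kappa_1,\kappa_2,\kappa_3)=(1,-2,1)$ and $c_m=\kappa_{m_1}\kappa_{m_2}$. The $c_m$ are nonzero, and their sum vanishes when any one index is held fixed. Hence
$$\sum_m c_m=0,\qquad \sum_m c_mp_m(x)=0. \tag{6}$$
Choose a smooth $\chi$ on $W$ with $\chi(b_m+s)=\varphi(s)/c_m$ for all $m$ and all $s\in[0,1]$. Take $B>\|\chi'\|$ and set $\Psi(s)=\chi(s)-Bs$. Then $\Psi'<0$, and (6) gives
$$\sum_m c_m\Psi(p_m)=S_U\varphi. \tag{7}$$

Suppose for the moment that $w_m=\lambda e^{\eta\Psi(p_m)}$ with $\lambda,\eta>0$. Take $\rho_m=3^rc_m/\eta$ and write $\beta=\alpha\eta$. By (1) and (6),
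$$F=\frac{3^r}{\sum_m e^{\beta\Psi(p_m)}}\;\sum_m c_m\,\frac{e^{\beta\Psi(p_m)}-1}{\beta}.$$
This does not depend on $\lambda$. By (7), it tends uniformly to $S_U\varphi$ as $\beta\to0$. Fix $\eta$ so small that $\|F-f\|<1/k$ whenever $0<\alpha\le k$.

It remains to produce these firing strengths. Given $0<b<a<1$, let $(x-c)/\sigma$ be the affine function with values $\sqrt{-\ln a}$ at $-1$ and $\sqrt{-\ln b}$ at 1. The corresponding Gaussian has negative derivative on $I$ and range $[b,a]$ there. Choose such Gaussians $\mu_{i,j}$ with disjoint ranges in $(0,\psi(s_0))$, giving lower ranges to intervals $E_{i,j}$ farther to the right. Define
$$\psi=\mu_{i,j}\circ v_{i,j}^{-1}\ \text{ on }E_{i,j},\qquad \psi=\lambda e^{\eta\Psi}\ \text{ on }W.$$
Take $\lambda$ so small that the values on $W$ lie below all those ranges and below $\psi(s_0)/2$.

The new pieces are smooth with negative derivative, and the values drop from each piece to the next. We can therefore fill the finitely many gaps so that $\psi$ is continuous and strictly decreasing. If the given segment is smooth with negative derivative, we can keep both properties.

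Finally, $\psi^{-1}\circ\mu_{i,j}=v_{i,j}$. Thus $w_m=\psi(p_m)=\lambda e^{\eta\Psi(p_m)}$, however $\psi$ is continued beyond $s_1$. ■

*Theorem 2 (Universal Approximation with Three Gaussian Sets):* A generic continuous t-norm has the following property. For every $r\ge2$ and every $\alpha>0$, the systems with this AND and three Gaussian sets per input are universal, even with constant consequents.

Moreover, for every $\delta\in(0,1)$, some strict t-norm with this property is $C^\infty$ on $(0,1]^2$ and satisfies $T(a,b)=ab$ whenever $ab\ge\delta$.

*Proof:* By the Weierstrass theorem, a t-norm that solves every task has the stated property. There are countably many tasks, so for the first assertion it suffices to show that the t-norms solving one task form an open dense subset of $\mathcal T$.

For openness, fix the Gaussians and the $\rho_m$. By uniform continuity and induction on $r$, the map $T\mapsto w_m$ from $\mathcal T$ to $C(Q)$ is continuous. Expression (1) is continuous in $\alpha$ and in the positive numbers $w_m$. The required strict inequalities hold on the compact set $Q\times[1/k,k]$, so they survive a small change of $T$.

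For density, (D) lets us start from a strict $T_0$ with inverse generator $\psi_0$. Apply Lemma 2 to $\psi_0$ on $[0,s_0]$ and continue the result to an inverse generator. This gives a strict $T$ that solves the task.

If either $T(a,b)$ or $T_0(a,b)$ is at least $\psi_0(s_0)$, its computation uses only the common segment, so the two values agree. Hence $\|T-T_0\|\le\psi_0(s_0)$, which tends to 0 as $s_0\to\infty$.

For the second assertion, start from $\psi(s)=e^{-s}$ on $[0,\ln(1/\delta)]$ and apply the smooth form of Lemma 2 to all tasks in succession. The union of the segments is defined on $[0,\infty)$, is smooth with negative derivative, and tends to 0. Its t-norm has all the required properties. ■

The same proof works for triangular sets, since the falling side of a triangle can also be given any range $[b,a]\subset(0,1)$ on $I$.

### C. Localized fuzzy sets

At most two localized sets are positive at any point, so the three-term cancellation of Lemma 1 is unavailable. We use the slopes of the consequents instead, together with the fact that [2] admits every t-norm, continuous or not.

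*Theorem 3 (Localized Sets):*

(a) For every $\alpha>0$ there is a discontinuous t-norm such that, for every $r\ge2$, the systems with this AND, linear consequents and three localized sets per input ($n=1$) are universal. The membership functions can be taken unimodal.

(b) For every $n$, every localized system with constant consequents satisfies $\|F-\sin(2\pi nx_1)\|\ge1/2$, whatever t-norms it uses.

*Proof:* (a) We may assume $\alpha=1$. For other values, use $T(a^\alpha,b^\alpha)^{1/\alpha}$ and the membership functions $\mu_{i,j}^{1/\alpha}$. We first construct a t-norm for one polynomial $f$ and one accuracy, and then combine these t-norms.

Write $f=f(0)+\sum_i x_ig_i$ with polynomials $g_i$, and take $M>\max_i\|g_i\|$. Put $\sigma_2=1$, $\sigma_3=-1$ and
$$L(x)=f(0)-M\sum_i x_i,\qquad f_{i,j}(x)=(\sigma_jx_i)_+\big(M+g_i(x)\big)\quad(j=2,3).$$
Then $f_{i,j}\ge0$ and
$$f=L+\sum_{i}\sum_{j=2,3}\sigma_jf_{i,j}. \tag{8}$$

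Fix $\gamma>0$, and choose $\delta>0$ so that $f_{i,j}\le\gamma$ wherever $\sigma_jx_i\le\delta$. Divide $I$ into $P$ equal intervals, open on the left and closed on the right, and add $-1$ to the first. Let $\ell(x)\in\{0,\dots,P-1\}$ be the index of the interval containing $x$. Then
$$\iota(x)=\sum_i\ell(x_i)P^{i-1}$$
numbers the $P^r$ cells of $Q$. Take $P$ so large that each $f_{i,j}$ varies by at most $\gamma$ on each cell. Let $\hat f_{i,j}(\iota)$ be $\gamma$ plus the supremum of $f_{i,j}$ on cell $\iota$.

For $j=1,2,3$ put
$$R=4^{r+1}P^r,\qquad b_{i,j}=R+j4^iP^r,\qquad v_{i,j}(x)=b_{i,j}+\ell(x)P^{i-1},$$
and let $b_m=\sum_i b_{i,m_i}$. The functions $v_{i,j}$ take their values in disjoint subintervals of $[R,2R)$. Let $\Gamma$ consist of these values and all integers $\ge2R$. It is closed under addition.

Let $o=(1,\dots,1)$. For $j=2,3$, let $m(i,j)$ be $o$ with its $i$th entry changed to $j$. The intervals $[b_m,b_m+P^r)$ are disjoint, so we may define $\chi$ on $\Gamma$ by
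$$\chi(b_{m(i,j)}+\iota)=\ln\hat f_{i,j}(\iota)\qquad(0\le\iota<P^r),$$
with $\chi=0$ elsewhere. For $B>2\|\chi\|$, the function $\psi(s)=e^{\chi(s)-Bs}$ maps $\Gamma$ into $(0,1)$ and decreases strictly to 0. For $a,b\in(0,1)$ set
$$g(a)=\min\{s\in\Gamma:\psi(s)\le a\},\qquad T(a,b)=\psi\big(g(a)+g(b)\big),$$
and let $T=\min$ on the boundary of the unit square.

This $T$ is commutative and has neutral element 1. It is associative because $g(\psi(s))=s$. It is nondecreasing because $g$ is nonincreasing and $T(a,b)\le\psi(g(a))\le a$. Thus $T$ is a t-norm.

Let $\nu_{i,j}$ be the continuous nonincreasing function that equals $\psi(v_{i,j})$ at the right end of each of the $P$ intervals, is constant on the first interval, and is linear on the others. Successive values of $v_{i,j}$ are successive elements of $\Gamma$, so $g\circ\nu_{i,j}=v_{i,j}$. Define
$$\mu_{i,1}=\nu_{i,1},\qquad \mu_{i,j}(x)=\min\{\nu_{i,j}(x),(\sigma_jx)_+/\delta\}\quad(j=2,3).$$
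These sets are continuous, unimodal and localized, with $\mu_{i,1}$ as the middle set.

We have $w_o=e^{-B(b_o+\iota)}$. For $m\ne o$ we have $w_m\le\psi(b_m+\iota)$ and $b_m>b_o$. Hence $w_m/w_o\to0$ uniformly as $B\to\infty$.

Give rule $o$ the consequent $L$, give rule $m(i,j)$ the constant $\sigma_je^{B(b_{i,j}-b_{i,1})}$, and give all other rules 0. Then
$$F=\frac{L+\sum_i\sum_{j=2,3}\sigma_j\tilde f_{i,j}}{1+\sum_{m\ne o}w_m/w_o},\qquad \tilde f_{i,j}=e^{B(b_{i,j}-b_{i,1})}\,\frac{w_{m(i,j)}}{w_o}.$$
Everywhere $0\le\tilde f_{i,j}\le\hat f_{i,j}(\iota)$, with equality on the right where $\sigma_jx_i\ge\delta$. At the remaining points, both $\tilde f_{i,j}$ and $f_{i,j}$ lie in $[0,3\gamma]$. Thus $\|\tilde f_{i,j}-f_{i,j}\|\le3\gamma$ for every $B$. By (8), $\|F-f\|<7r\gamma$ for large $B$.

Now enumerate the tasks. For the $l$th task $(r,f,k)$, the construction gives a t-norm $T_l$ and a system with $\|F-f\|<1/k$ and $\inf w_o>0$. We choose $1=z_0>z_1>\cdots>0$ recursively, as described below, and let $T^*$ be the ordinal sum of the $T_l$ on the intervals $[z_l,z_{l-1}]$. That is, $T^*$ is the affinely rescaled $T_l$ on $[z_l,z_{l-1}]^2$ and the minimum elsewhere. It is a t-norm [14, Sec. 3.3], and it is discontinuous because its summands are.

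For task $l$, write $z=z_l$ and $D=z_{l-1}-z_l$. Replace each membership function $\mu$ by $\min\{z+D\mu,\mu/z\}$. This preserves continuity, unimodality and localization. Let $w_m^*$ be the new firing strengths under $T^*$.

If all the original membership values in rule $m$ are at least $z$, then $w_m^*=z+Dw_m$. Otherwise $w_m<z$ and $w_m^*\le z+Dz$. In both cases
$$|w_m^*/D-w_m|\le z+z/D.$$
This bound does not depend on later choices, and it tends to 0 with $z_l$. The factor $D$ cancels in (1), and $\inf w_o>0$. A sufficiently small $z_l$ therefore keeps the error below $1/k$. Thus $T^*$ serves all tasks, and the Weierstrass theorem proves (a).

(b) By continuity, only the middle set of an input can be positive at 0. Since every t-norm is bounded by the minimum, just one rule fires at the origin. At most one further rule fires on the segment of points $(t,0,\dots,0)$ with $0\le t\le1/n$.

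With constant consequents, $F-F(0)$ therefore does not change sign on this segment. The target is 0 at the origin and takes both values $1$ and $-1$ on the segment, so the error is at least $1/2$. ■

### D. The standard t-norms

Call a finite-parameter family of t-norms *definable* if its graph, including the parameters, is described by a first-order formula in $+$, $\times$, $<$, $\exp$ and real constants. The minimum, product, Łukasiewicz and drastic t-norms are definable. So are the Hamacher, Frank, Yager, Dombi, Schweizer–Sklar and Aczél–Alsina families. The next result is in the spirit of [5], [6], and it covers the mixtures of ANDs permitted in [2].

*Theorem 4:* Fix $r\ge2$, $N$, and finitely many definable families. Allow arbitrary membership functions, linear consequents and $\alpha>0$, and choose each occurrence of AND independently from these families. The continuous functions that such systems approximate arbitrarily well form a nowhere dense subset of $C(Q)$.

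*Proof:* Take a product grid with $P$ points on each axis. There are finitely many ways to order, bracket and assign families to the ANDs. For each of them, the vector of the $P^r$ outputs on the grid is a definable function of $rNP$ membership values and at most $c$ further parameters, where $c$ is independent of $P$.

The real exponential field is o-minimal [17]. In such a structure, taking definable images, finite unions and closures does not raise dimension [18, Ch. 4]. The closure $Z$ of the set of output vectors thus has dimension at most $rNP+c$. For large $P$ this is less than $P^r$, so $Z$ has empty interior.

Restriction to the grid is a continuous open map from $C(Q)$ onto $\mathbb R^{P^r}$. The preimage of $Z$ is therefore closed with empty interior, and it contains every function in question. ■

## IV. Discussion

Ying's theorem shows that the AND has no bearing on universality when the number of fuzzy sets may grow. Theorems 2 and 4 show that the AND decides whether this number has to grow. With the product, no fixed number suffices. After an arbitrarily small uniform change of the product, three Gaussian sets do.

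Two consequences follow. Nowhere-denseness theorems like those of [5], [6] cannot be extended to all continuous t-norms. Also, the principle that many extrema force many rules, discussed in [2] and studied for typical configurations in [4], does not hold throughout the general class of [2], by Theorem 3(a). Within that class, Theorem 3 also separates linear from constant consequents: the former can be universal at $n=1$, while the latter are not universal at any fixed $n$.

These results concern what can be represented, and we do not offer them as a design method. The information usually held in the rule table has moved into the fine structure of the t-norm. Our Gaussians are centered outside $I$, our localized sets do not reach height 1, and the consequents can be very large. The outputs in Theorem 3(a) need not be continuous. A count of rules therefore measures complexity only when the AND, or the size and precision of the parameters, is also restricted.

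We have not settled two questions. The first is whether two sets per input can be universal with a single continuous t-norm, since Theorem 1(b) excludes only exact representation with fixed inner functions. The second is whether Theorem 3(a) holds with a continuous t-norm.

## V. Numerical Example

*Example:* For any real $\omega$, find a nine-rule system with a continuous AND that approximates
$$f(x_1,x_2)=e^{x_1+x_2}+\cos\big(\omega(x_1+2x_2)\big)$$
on $[-0.5,0.5]^2$ with error below 0.1. The first term is the test function of [2]. The second oscillates as often as we please.

*Solution:* Let $Y(z)$ be the piecewise linear curve whose values at $z=0,1,2,3,4$ are
$$(0,0,1),\quad(2,0,3),\quad(2,1,4),\quad(4,3,4),\quad(4,4,5),$$
continued by $Y(z+4)=Y(z)+(4,4,4)$. This is path (4) with $e_1=e_2=e_3=2$, and it satisfies $-1\le y_j(z)-z\le2$. Put
$$\Lambda=\frac1{200},\qquad h_i(x)=\frac{i(x+0.5)}6,\qquad u_{i,j}(x)=\Lambda\big(y_j(x/\Lambda)+h_i(x)\big).$$
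Let $\theta(s)=\cos(\omega(6s-1.5))$ on $[0,1/2]$, extended as in the proof of Theorem 1, and let
$$\varphi(s)=\frac{e^s}{9}+\theta(s/\Lambda).$$

As in (5), the second term of $\varphi$ reproduces the cosine exactly. Each of the nine arguments of $\varphi$ is within $4.5\Lambda$ of $x_1+x_2$. Hence, for every $\omega$,
$$\|S_U\varphi-f\|\le e\,(e^{0.0225}-1)<0.062.$$

The $u_{i,j}$ are continuous and strictly increasing, and $\varphi$ is Lipschitz. This is all that the construction in Lemma 2 needs when smoothness is not required. For small $\eta$ it adds an error below 0.038. With the centroid defuzzifier ($\alpha=1$), the resulting rule table is
$$(L_m)=\frac9\eta\begin{pmatrix}1&-2&1\\-2&4&-2\\1&-2&1\end{pmatrix}.$$

For the exponential alone at this accuracy, the smaller of the bounds computed in [2] is 654 481 rules. That figure is valid for every AND, whereas the nine rules rely on a specially constructed one.

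## VI. Conclusions

For TS fuzzy systems with at least two inputs, we have established the following.

1. Every continuous function on the cube is a superposition, indexed by the $3^r$ rules, of three fixed inner functions per variable. Two per variable do not suffice for exact representation.
2. For a generic continuous t-norm, three Gaussian sets per input give a universal approximator when centers, widths and consequents are unrestricted.
3. With a suitable discontinuous t-norm, the smallest localized system of [2] is universal, and its linear consequents cannot be replaced by constants.
4. No mixture of the standard t-norm families is universal with a fixed number of fuzzy sets.
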